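# A Sharp Threshold for Semantic Concentration of Lipschitz Encoders in a Tiled-Image Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning (SSL) only aligns views of one image, yet it often groups whole categories. Wen et al. attribute this to non-strict spatial alignment and shared patterns, and model it by an alignment–diversity objective under a Lipschitz constraint. Their guarantee needs a constant fraction of the same-category pairs to be close in the input space. We treat the opposite regime, in which almost none are. In our model, images are lists of tiles, views are crops, categories are separated, and the embedding dimension grows faster than the logarithm of the sample size. The crop windows enter through an explicit overlap constant $\kappa$. The data enter through the similarity $s$ that the Lipschitz constraint forces between a view and its nearest neighbours. When this level is well defined, as we verify for two high-dimensional families, optimal representations of the training views concentrate by category **if and only if $s>\kappa$**. The same threshold holds for InfoNCE. If the tiles are i.i.d. within each category, we also determine the limiting Gram matrix and show that, above the threshold, one labelled image per category gives vanishing error on the training views. Strict alignment has $\kappa=1$, so no sample size repairs it in this model.

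## 1 Introduction

Why does telling images apart produce categories? On a training set, views of different images essentially never coincide. An unrestricted encoder can therefore give each image its own direction and minimize the loss without learning anything semantic.

Wen et al. [1] observed such a failure in dense SSL and named it *over-dispersion*. They proposed that image-level SSL escapes it for two reasons. Random cropping ties together different parts of one image. Lipschitz continuity ties together similar parts of different images. Chains of these links should then connect a category.

Their error bound does not reach this chaining effect. It assumes that the Lipschitz constraint directly forces a cosine similarity of at least $10/13$ on a constant fraction of the same-category pairs. When that fraction vanishes, they remark that the problem reduces to the unconstrained one. This leaves open whether rare shared patterns can organize a category, how similar they must be, and how much the crops must differ.

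We answer these questions in the large-sample limit of a tiled-image model with separated categories and wide embeddings (Assumption 1). The contributions are as follows.

- **A threshold.** If nearest neighbours typically force a similarity of at most $\kappa$, near-minimizers over-disperse, for any image law in the model. If the law has an i.i.d. component in which many neighbours force more than $\kappa$, they concentrate (Theorem 1, Corollary 1).
- **An exact solution.** For i.i.d. tiles with a well-defined level $s$, the Gram matrix converges to the solution of a program whose size does not depend on the sample (Theorem 2). As the diversity weight decreases, the limiting intra-class similarity above the threshold tends to
$$\frac{s-\kappa}{1-\kappa}.$$
- **Explicit values.** Depending on the windows, $\kappa$ is the relative crop area, the reciprocal of a fractional piercing number, or a cosine. For high-dimensional spherical tiles, we find the exact base of the critical sample size (Section 4).

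## 2 Prior Art

### 2.1 Overlap of Augmentations

Guarantees for contrastive learning have been derived from conditional independence [2], the spectrum of the augmentation graph [3], its connectivity [4], and the concentration of augmented data [5]. Wang [6] treats samples from manifolds through graph Laplacians with a prescribed neighbourhood radius. Luthra et al. [7] characterize the tasks retained by population-optimal whitened representations, and list finite-sample training as future work. Here the loss links only views of one image, and every link between images comes from the constraint on the encoder.

### 2.2 Inductive Bias

Saunshi et al. [8] show that guarantees which ignore the function class are vacuous for disjoint augmentations. HaoChen and Ma [9] and Parulekar et al. [10] obtain guarantees when the class cannot easily split a cluster, and [9] includes a Lipschitz example. The closest work is [1], whose optimization problem we use. These guarantees are sufficient conditions. We give matching conditions for failure and success, with encoders flexible enough to memorize images. Our regime complements that of [1], which assumes an embedding dimension between $K/2$ and $K$ for $K$ categories.

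Experimentally, Sunagad et al. [11] find that displacement between crops is essential in DINO-style training. The constant $\kappa$ measures this displacement in our model.

### 2.3 Mathematical Tools

We use the Hoeffding decomposition [12]. Its connection with fractional packings appears in the variance-drop inequality of Madiman and Barron [13]. Using Grothendieck's inequality to control semidefinite programs on sparse random graphs is an idea of Guédon and Vershynin [14]. Lemma 5 is a variant of known sampling bounds for the cut norm [15].

## 3 The Threshold for Implicit Semantic Concentration

### 3.1 Intuitive Comprehension

Give every tile a fingerprint vector, so that similar tiles have similar fingerprints and unrelated tiles have almost orthogonal ones. Represent all views of a training image by one weighted sum of its fingerprints. This is possible because an encoder fitted to the training set can remember the tiles outside a view. The loss is then almost zero, and categories are invisible.

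The only obstacle is a pair of similar views from different images. They share the fingerprints inside the views, but not the remembered ones. With the best weights, this guarantees a similarity of $\kappa$. If the Lipschitz constraint demands $s>\kappa$, the encoder can make up the deficit with a component of squared norm $\theta$ common to the category, where $\theta+(1-\theta)\kappa=s$.

The main difficulty is to prove that no other encoder does better, however it depends on the sample.

### 3.2 Problem Formulation

**Notations.** An image is a list $\xi=(\xi_1,\dots,\xi_M)$ of tiles in $\mathbb R^D$. Each of $K\ge2$ categories contributes $n$ images with law $P_k$, and all images are independent.

There are $m$ crop windows. Window $a$ selects tiles $a(1)<\dots<a(w)$ and has a tag $\ell_a\in\mathbb Z$, which records what the encoder is told about the crop position. Write $a\sim b$ if $\ell_a=\ell_b$, including when $a=b$. Different windows with the same tag select different tile sets. Image $\xi^i$ gives the views
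$$x_{ia}=\big(2\ell_a/\phi,\ \xi^i_{a(1)},\dots,\xi^i_{a(w)}\big),$$
where $\phi$ is the Lipschitz constant. Ordinary cropping has all tags equal.

A representation $Z$ assigns a unit vector $z(x)\in\mathbb R^d$ to each training view. Put $z_{ia}=z(x_{ia})$ and $G(x,x')=\langle z(x),z(x')\rangle$. The symbol $\operatorname{avg}$ denotes a uniform average, with repeated indices allowed. The alignment loss is $A(Z)=\operatorname{avg}_{i,a,b}(1-\langle z_{ia},z_{ib}\rangle)$, and the problem is
$$
\textbf{(OP)}\qquad\min_Z\ J(Z)=A(Z)+\frac{\beta K}{2}\operatorname{avg}G^2\quad\text{s.t.}\quad G(x,x')\ge\sigma(x,x'):=1-\tfrac12\phi^2\|x-x'\|^2 .
$$
Up to an affine change of the objective, this is (OP1) of [1] with $r=1$ and $\alpha=\beta/n$. We call $\sigma$ the *forced similarity*.

We let $n\to\infty$ with $K$, $M$, the windows and $\beta>0$ fixed. The laws $P_k$ and the numbers $D,d,\phi$ may depend on $n$. All random limits are in probability. A *near-minimizer* is a feasible sequence with $J(Z)-\min J\to0$.

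**Assumption 1.**

1. *Wide embedding:* $d/\log n\to\infty$.
2. *Separated categories:* views from different categories are at distance at least $2/\phi$.
3. *Diverse tiles:* for independent $\xi,\xi'\sim P_k$, we have $\phi\|\xi_t-\xi'_{t'}\|\to\infty$ for all $t,t'$, and $\phi\|\xi_t-\xi_{t'}\|\to\infty$ for $t\ne t'$.

**Remark 1.** By item 3, the constraint is vacuous for almost all pairs within a category. In the notation of [1], $q_T\to1$.

**Definition 1 (Crop overlap).**
$$\kappa=\max_{v\in\mathbb R_{\ge0}^M,\ \|v\|=1}\ \ \min_{a\sim b}\ \sum_{r=1}^w v_{a(r)}v_{b(r)} .$$

**Definition 2 (Shared patterns).** Let $s\in(0,1]$.

- The data are *sparse at level $s$* if, for every $\varepsilon>0$, only a vanishing fraction of training views $x$ have another training view $x'$ with $\sigma(x,x')>s+\varepsilon$.
- A tile law $\mu$ is *rich at level $s$* if it has a coupling $(\zeta,\zeta')$ with itself, with a symmetric density $\omega$ relative to $\mu\otimes\mu$, such that
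$$\|\omega\|_{L^2}^{2w}=o(n),\qquad\mathbb P\big[1-\tfrac w2\phi^2\|\zeta-\zeta'\|^2<s-\varepsilon\big]\to0\quad\text{for all }\varepsilon>0.$$
- The data are *rich at level $s$ with weight $c$*, for a constant $c\in(0,1]$, if each $P_k\ge c\,\mu_k^{\otimes M}$ for some such law $\mu_k$.

The data *have level $s$* if they are both sparse and rich at level $s$.

**Remark 2.** Sparsity says that a typical view has no neighbour forcing more than $s$. Richness says that it has many neighbours forcing almost $s$. When $c<1$, the tiles may be strongly dependent. Not every distribution has a level. Section 4.2 gives two families that do, because nearest-neighbour distances concentrate in high dimension.

### 3.3 Theoretical Analysis

We compare (OP) with a small program. Let $\mathcal C_s$ be the compact set of pairs $(\Theta,v)$, where $\Theta$ is a positive semidefinite $m\times m$ matrix and $v_1,\dots,v_m\in\mathbb R^M_{\ge0}$, such that
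$$\Theta_{aa}+\|v_a\|^2=1,\qquad\Theta_{ab}+\sum_{r=1}^w v_{a,a(r)}\,v_{b,b(r)}\ge s\quad\text{for all }a\sim b.\tag{1}$$
Here $\Theta$ describes the category component, and $v_{a,t}$ is the weight of the fingerprint of tile $t$ in view $a$. Define
$$\bar A=1-\operatorname{avg}_{a,b}\big(\Theta_{ab}+\langle v_a,v_b\rangle\big),\qquad\bar J=\bar A+\frac\beta2\operatorname{avg}_{a,b}\Theta_{ab}^2,\qquad J^*=\min_{\mathcal C_s}\bar J .$$

The first lemma says that no encoder beats fingerprints. The second says that fingerprints can be implemented.

**Lemma 1 (Reduction).** *Draw $n$ images from $\mu^{\otimes M}$, where $\mu$ is rich at level $s$, and fix $\varepsilon>0$. With probability tending to one, for every feasible $Z$ on their views, in any dimension, there is $(\Theta,v)\in\mathcal C_s$ with*
$$\max_{a,b}|\Theta_{ab}-\langle\bar z_a,\bar z_b\rangle|\le\varepsilon,\qquad\bar A(\Theta,v)\le A(Z)+\varepsilon,$$
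*where $\bar z_a=\operatorname{avg}_i z_{ia}$.*

Let $G_\Theta(x_{ia},x_{jb})$ equal $\Theta_{ab}$ if images $i$ and $j$ have the same category, and $0$ otherwise.

**Lemma 2 (Realization).** *Let Assumption 1 hold and let the data be sparse at level $s$. For every $(\Theta,v)\in\mathcal C_s$, there are feasible $Z$ with $A(Z)\to\bar A(\Theta,v)$ and $\operatorname{avg}(G-G_\Theta)^2\to0$.*

Let $\theta_k$ be the average of $G$ over pairs of views in category $k$. It is the squared norm of the category mean.

**Theorem 1 (Threshold).** *Let Assumption 1 hold and let $Z$ be a near-minimizer of (OP). The average of $G^2$ over pairs from different categories tends to zero. Moreover:*

**(a)** *If the data are sparse at level $\kappa$, then $A(Z)\to0$ and $\operatorname{avg}G^2\to0$. In particular, $\theta_k\to0$ for all $k$.*

**(b)** *If the data are rich at a level $s>\kappa$ with weight $c$, then for all $k$,*
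$$\theta_k\ge\frac{c^2(s-\kappa)^2}{2m^2+4m\beta}-o_P(1).$$

*Hence data with level $s$ concentrate if and only if $s>\kappa$.*

**Remark 3 (Role of non-strict alignment).** All data are sparse at level $1$. So if $\kappa=1$, part (a) applies however fast $n$ grows relative to $\phi$ and $D$. In case (a), the outputs of every bounded linear probe vanish, because $\operatorname{avg}_x\langle u,z(x)\rangle^2\le\|u\|^2(\operatorname{avg}G^2)^{1/2}$.

**Theorem 2 (Exact limit).** *Let Assumption 1 hold, and let the data have level $s\in(0,1)$ with $c=1$, so that $P_k=\mu_k^{\otimes M}$. All minimizers of $\bar J$ on $\mathcal C_s$ have the same matrix $\Theta^*$, and every near-minimizer of (OP) satisfies*
$$\operatorname{avg}(G-G_{\Theta^*})^2\to0 .$$
*If $s\le\kappa$, then $\Theta^*=0$. If $s>\kappa$, put $\theta_0=(s-\kappa)/(1-\kappa)$. Then:*

**(a)** *Every $\Theta^*_{aa}$ is positive. Label one uniformly random training image per category, and give each training view the label of the labelled view most similar to it under $G$. The error rate tends to zero.*

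**(b)** *As $\beta\downarrow0$, we have $\Theta^*\to\theta_0\mathbf 1\mathbf 1^\top$.*

**(c)** *If the windows partition the tiles, then $\kappa=1/m$ and $\Theta^*=\theta\mathbf 1\mathbf 1^\top$ for every $\beta$, where $\theta$ is the unique solution in $(0,\theta_0)$ of*
$$\beta\theta=1-\kappa-\sqrt{\frac{\kappa(1-\kappa)(1-s)}{s-\theta}} .\tag{2}$$

**Remark 4 (Role of shared patterns).** A vanishing fraction of constrained pairs determines the similarity of almost all pairs. The downstream effect is abrupt. Just above the threshold in (c), the intra-class variance $1-\theta$ is nearly maximal, yet one labelled image per category already suffices.

**Remark 5 (Scale of the diversity weight).** The weight $\beta$ cannot diverge. Take $\Theta=0$ and let $v_a$ be the indicator of tile $a(1)$. This point lies in $\mathcal C_1$, so Lemma 2 gives feasible $Z$ with $\operatorname{avg}G^2\to0$. Since $A\le1$, minimizers over-disperse under Assumption 1 whenever $\beta\to\infty$.

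The threshold is not special to the quadratic diversity term. For a fixed temperature $\tau>0$, let
$$U=\operatorname{avg}_x\log\operatorname{avg}_{x'}e^{G(x,x')/\tau},\qquad\pi(x,x')=\frac{e^{G(x,x')/\tau}}{\sum_{x''}e^{G(x,x'')/\tau}} .$$
For $\beta=\tau$, the loss $A+\beta U$ is full-batch InfoNCE with self-pairs included, up to an affine change. The *soft nearest-neighbour accuracy* $\mathrm{Acc}$ is the average mass that $\pi(x,\cdot)$ puts on the category of $x$.

**Corollary 1 (InfoNCE).** *Under Assumption 1, consider near-minimizers of $A+\beta U$ subject to the constraints of (OP). If the data are sparse at level $\kappa$, then $\mathrm{Acc}\to1/K$. If they are rich at a level $s>\kappa$, then $\mathrm{Acc}\ge1/K+\delta-o_P(1)$ for some constant $\delta>0$.*

## 4 Case Studies

### 4.1 Effect of the Crop Windows

**Proposition 1.**

1. *$\kappa=1$ if and only if some tile lies in every window and has the same position in any two windows with the same tag.*
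2. *$\kappa\ge w/M$. Equality holds if a nonempty subfamily of the windows covers all tiles equally often.*
3. *If all tags differ, $1/\kappa$ is the fractional piercing number: the least total nonnegative weight on tiles that gives every window weight at least $1$.*
4. *For the two windows $(1,\dots,M-1)$ and $(2,\dots,M)$ with equal tags, $\kappa=\cos\frac{\pi}{M+1}$.*

Item 1 says exactly what strict alignment means here. By item 2, crops that tile the image give concentration precisely when $s$ exceeds their relative area. By item 4, even a shift by one tile gives a threshold below $1$. For $M\ge3$, revealing the position of those same two crops raises the threshold back to $1$.

### 4.2 Effect of the Data and the Sample Size

**Proposition 2.** *Let each $P_k$ have a density between two positive constants relative to $\mu_k^{\otimes M}$. In both cases below, items 2 and 3 of Assumption 1 hold and the data have level $s$.*

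**(a) Noisy dictionary.** *Each category owns $Q$ prototypes, and $\phi$ times the least distance among all $KQ$ prototypes tends to infinity. Under $\mu_k$, a tile is a uniform prototype of category $k$ plus independent noise, uniform on the sphere of radius $\varrho$. Here $Q\to\infty$, $Q^w=o(n)$, $\log n=o(D)$, and $s=1-w\phi^2\varrho^2\in(0,1)$ is fixed.*

**(b) Spheres.** *The laws $\mu_k$ are uniform on unit spheres of $\mathbb R^D$ whose centres are at distance at least $3$. Here $D,\phi\to\infty$, $n=\lceil(\lambda\phi)^{w(D-1)}\rceil$ for a fixed $\lambda>\sqrt{w/2}$, and $s=1-w/(2\lambda^2)$.*

In (a), prototypes may be assigned to categories arbitrarily, so categories need not be clusters in the input space. In (b), for $\kappa<1$, the critical sample size is
$$n_c=\left((1+o(1))\,\phi\sqrt{\frac{w}{2(1-\kappa)}}\right)^{w(D-1)} .$$
Equivalently, each sample size has a critical Lipschitz constant $\phi_c$, and $\theta_0=1-\phi^2/\phi_c^2$ below it. If the Lipschitz constant grows during training, this suggests an explanation for the late degradation reported in [1]. We do not analyse training dynamics.

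## 5 Conclusion & Future Work

In the tiled-image model, and for data with a level, the two mechanisms proposed in [1] combine into the single inequality $s>\kappa$. Below the threshold, optimal encoders memorize images. Above it, they acquire a category component, which we compute exactly for i.i.d. tiles.

The results concern near-minimizers on the training views, with the Lipschitz constraint imposed on those views as in [1]. We do not treat unseen views or embeddings of dimension $O(\log n)$. The exact limit for dependent tiles and the sharp constant in fixed intrinsic dimension also remain open.

## Appendix A: Detailed Proofs

### A.1 Auxiliary Results

We use three standard facts [16]. Below, $\eta_i$ are independent uniform signs.

**(G) Grothendieck's inequality.** For a real matrix $C$ and vectors $y_i,y_j'$ in the unit ball of a Hilbert space,
$$\Big|\sum C_{ij}\langle y_i,y'_j\rangle\Big|\le2\max_{\chi_i,\chi'_j=\pm1}\sum C_{ij}\chi_i\chi'_j .$$

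**(S) Symmetrization and contraction.** For i.i.d. $\xi^i$, a class of real functions $f$, and an $L$-Lipschitz $\psi$,
$$\mathbb E\sup_f\sum_i\big[\psi(f(\xi^i))-\mathbb E\psi(f)\big]\le2L\,\mathbb E\sup_f\sum_i\eta_if(\xi^i).$$

**(JL) Johnson–Lindenstrauss.** For any $N$ points of a Hilbert space, some linear map into dimension $O(\delta^{-2}\log N)$ preserves their distances within factors $1\pm\delta$.

**Lemma 3.** *Let $d/\log n\to\infty$. Suppose that unit vectors in a Hilbert space satisfy $\|z(x)-z(x')\|^2\le(1+\varepsilon)\phi^2\|x-x'\|^2$ on the training views, where $\varepsilon\ge0$. Then some feasible representation in $\mathbb R^d$ has all inner products within $2\varepsilon+o(1)$ of theirs.*

*Proof.* Apply (JL) to the vectors and the origin, with target dimension $d-1$ and $\delta=o(1)$. Normalize the images. Normalization is $(1-\delta)^{-1}$-Lipschitz on vectors of norm at least $1-\delta$. Finally, map $z\mapsto\sqrt{1-u}\,z\oplus\sqrt u$, where $1-u=(1-\delta)^2/[(1+\delta)^2(1+\varepsilon)]$. The result is feasible, and $u\le\varepsilon+o(1)$. ∎

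In the next two lemmas, $\xi^1,\dots,\xi^n$ are i.i.d. with law $P$, and $\|y\|_n^2=\operatorname{avg}_i\|y_i\|^2$.

**Lemma 4 (Empirical Bessel inequality).** *Let $E\subset L^2(P)$ be a deterministic subspace with orthonormal basis $e_1,\dots,e_q$, where $q=o(n)$. For vectors $y_1,\dots,y_n$, define the vector-valued function*
$$\Lambda y=\sum_l e_l\cdot\operatorname{avg}_i\big[e_l(\xi^i)y_i\big].$$
*Then $\|\Lambda y\|_{L^2}\le\|y\|_n+o_P(1)$, uniformly over all finite dimensions and all $y$ with $\max_i\|y_i\|\le1$.*

*Proof.* Let $e$ range over the unit ball of $E$. Then $\mathbb E\sup_e\operatorname{avg}_i\eta_ie(\xi^i)\le\sqrt{q/n}$. Put $b=(n/q)^{1/4}$. The function $\min(t^2,b^2)$ is $2b$-Lipschitz. The function $(|t|-b)_+$ is $1$-Lipschitz and at most $t^2/b$. Apply (S) to each, followed by Markov's inequality; the suprema are nonnegative because $e=0$ is allowed. For a deterministic $\delta\to0$, with probability tending to one, all $e$ satisfy
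$$\big\|\min(|e|,b)\big\|_n\le1+\delta,\qquad\operatorname{avg}_i\big(|e(\xi^i)|-b\big)_+\le\delta .$$
For scalars $u_1,\dots,u_n$, it follows that
$$\|\Lambda u\|=\sup_e\operatorname{avg}_i e(\xi^i)u_i\le(1+\delta)\|u\|_n+\delta\|u\|_\infty.\tag{3}$$

For vectors, let $\gamma$ be a standard Gaussian vector and put $u_i=\langle\gamma,y_i\rangle$. Then $\|\Lambda y\|^2=\mathbb E_\gamma\|\Lambda u\|^2$. Write $u=u'+u''$, where $u'$ is $u$ clipped to $[-B,B]$. By (3),
$$(\mathbb E_\gamma\|\Lambda u'\|^2)^{1/2}\le(1+\delta)\|y\|_n+\delta B .$$
Also $\mathbb E_\gamma(u_i'')^2\le3/B^2$. Apply (G) to the matrix $\Lambda^*\Lambda$ and the vectors $u_i''\in L^2(\gamma)$, and bound the maximum over signs by (3). This gives $\mathbb E_\gamma\|\Lambda u''\|^2\le6(1+2\delta)^2/B^2$. Taking $B=\delta^{-1/2}$ finishes the proof. ∎

**Lemma 5.** *Let the kernel $R$ have operator norm at most $\varepsilon$ on $L^2(P)$, and let $\|R\|_{L^2(P\otimes P)}^2\le H$. With the supremum taken over unit vectors,*
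$$\mathbb E\sup_{y,y'}\Big|\frac1{n^2}\sum_{i\ne j}R(\xi^i,\xi^j)\langle y_i,y'_j\rangle\Big|\le8\varepsilon+32\sqrt{H/n}.$$

*Proof.* By (G), we may pass to signs at the cost of a factor $2$. For a uniformly random subset $I\subset[n]$, we have $\sum_{i\ne j}=4\,\mathbb E_I\sum_{i\in I,\,j\notin I}$. Fix $I$ and put $f_\chi=\sum_{i\in I}\chi_iR(\xi^i,\cdot)$. Applying (S) conditionally on the images in $I$ gives
$$\mathbb E\max_\chi\sum_{j\notin I}|f_\chi(\xi^j)|\le n\,\mathbb E\max_\chi\|f_\chi\|_{L^1}+2\sum_{i\in I}\mathbb E\Big|\sum_{j\notin I}\eta_jR(\xi^i,\xi^j)\Big| .$$
The last term is at most $2n\sqrt{nH}$. By duality and (S) again,
$$\mathbb E\max_\chi\|f_\chi\|_{L^1}=\mathbb E\sup_{|h|\le1}\sum_{i\in I}|Rh(\xi^i)|\le n\varepsilon+2\,\mathbb E\Big\|\sum_{i\in I}\eta_iR(\xi^i,\cdot)\Big\|_{L^1}\le n\varepsilon+2\sqrt{nH}.$$
The total is at most $n^2\varepsilon+4n\sqrt{nH}$. Multiply by $8/n^2$. ∎

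### A.2 Proof of Lemma 1

Let $P=\mu^{\otimes M}$. Define $T(x,x')=\prod_r\omega(x_r,x'_r)$, where $x_r$ is the $r$-th tile of a view. This is a symmetric Markov kernel on $L^2(\mu^{\otimes w})$, with $H:=\|T\|_{L^2}^2=o(n)$. All error terms below are uniform in $Z$.

**Step 1: Average the constraints.** For $a\sim b$, put
$$S_{ab}=\frac1{n^2}\sum_{i\ne j}T(x_{ia},x_{jb})\langle z_{ia},z_{jb}\rangle .$$
The kernel $T-1$ has mean zero in each argument. So the total weight $n^{-2}\sum_{i\ne j}T(x_{ia},x_{jb})$ has mean $1-1/n$ and variance at most $2H/n^2$. By richness, for each $\varepsilon'>0$, the pairs with $\sigma<s-\varepsilon'$ have expected total weight $o(1)$. Feasibility therefore gives
$$S_{ab}\ge s-o_P(1).\tag{4}$$

**Step 2: Transfer the encoder to the population.** Put $\delta=(H/n)^{1/4}$. Split $T=T_1+T_2$, where $T_1=\sum_{l\le q_0}\lambda_l\,\psi_l\otimes\psi_l$ contains the eigenvalues with $\delta<|\lambda_l|\le1$. Then $q_0\le H/\delta^2=o(n)$.

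Let $E\subset L^2(P)$ be spanned by the constants and all functions $\psi_l(\xi_{a(1)},\dots,\xi_{a(w)})$. It is deterministic, and its dimension is at most $1+mq_0$. With $\Lambda$ from Lemma 4, define $F_a=\Lambda\big((z_{ia})_i\big)$. Then $\|F_a\|\le1+o_P(1)$, and
$$\int eF_a\,dP=\operatorname{avg}_i e(\xi^i)z_{ia}\quad\text{for all }e\in E.\tag{5}$$
In particular, $\int F_a\,dP=\bar z_a$. Let $f_a$ be the conditional expectation of $F_a$ given the tiles of window $a$, regarded as a function of $w$ tiles. By (5),
$$\langle f_a,T_1f_b\rangle=\frac1{n^2}\sum_{i,j}T_1(x_{ia},x_{jb})\langle z_{ia},z_{jb}\rangle .$$

The terms with $i=j$ contribute at most $n^{-2}\sum_i|T_1(x_{ia},x_{ib})|$ in absolute value. By Cauchy–Schwarz, this has mean at most $q_0/n$. Lemma 5 shows that $T_2$ contributes $o_P(1)$ to $S_{ab}$. Also $|\langle f_a,T_2f_b\rangle|\le\delta\|F_a\|\|F_b\|$. Together with (4), these bounds give
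$$\langle f_a,Tf_b\rangle\ge s-o_P(1).\tag{6}$$

**Step 3: Decompose over tiles.** Write the Hoeffding decomposition as $F_a=\sum_{S\subset[M]}F_{a,S}$. The term $F_{a,S}$ depends only on the tiles in $S$ and has mean zero in each of them. Terms with different $S$ are orthogonal, and $f_a$ is the sum of the terms with $S$ inside window $a$.

The operator $\omega$ fixes constants, preserves mean-zero functions, and is a contraction. Hence $T$ preserves each Hoeffding subspace and is a contraction on it. So (6) implies
$$\langle\bar z_a,\bar z_b\rangle+\sum_{\emptyset\ne I\subset[w]}\|F_{a,a(I)}\|\,\|F_{b,b(I)}\|\ge s-o_P(1).\tag{7}$$

**Step 4: Pass to the limit.** Choose events of probability tending to one on which the errors in (7) and Lemma 4 are bounded by a deterministic null sequence. Suppose that the conclusion fails on these events for infinitely many $n$. Pick such samples and representations. Pass to a subsequence along which $\Gamma_{ab}=\operatorname{avg}_i\langle z_{ia},z_{ib}\rangle$ and all $\langle F_{a,S},F_{b,S}\rangle$ converge. From now on, these symbols denote the limits.

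Apply Lemma 4 to $y_i=\sum_a t_az_{ia}$ with $\sum_a|t_a|\le1$. It shows that the matrix $\Xi_{ab}=\Gamma_{ab}-\langle F_a,F_b\rangle$ is positive semidefinite. Define
$$\Theta_{ab}=\langle F_{a,\emptyset},F_{b,\emptyset}\rangle,\qquad v_{a,t}=\Big(\sum_{S:\,\min S=t}\|F_{a,S}\|^2+\mathbb 1[t=1]\,\Xi_{aa}\Big)^{1/2}.$$
Then $\Theta_{aa}+\|v_a\|^2=\Gamma_{aa}=1$.

Windows are increasing, so $\min a(I)=a(\min I)$. Grouping the sum in (7) by $\min I$ and applying Cauchy–Schwarz gives the inequality in (1). Thus $(\Theta,v)\in\mathcal C_s$.

Grouping by $\min S$, and using $|\Xi_{ab}|\le\sqrt{\Xi_{aa}\Xi_{bb}}$, likewise gives $\Gamma_{ab}\le\Theta_{ab}+\langle v_a,v_b\rangle$. Hence $\bar A(\Theta,v)\le\lim A(Z)$. Since $\Theta_{ab}=\lim\langle\bar z_a,\bar z_b\rangle$, the conclusion holds far enough along the subsequence, which is a contradiction. ∎

### A.3 Proof of Lemma 2

Constraints between categories are vacuous. We therefore construct one category and place different categories in orthogonal subspaces. Fix a small $\varepsilon>0$. Implicit constants below do not depend on $n$ or $\varepsilon$.

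**Construction.** The Gaussian kernel is positive definite, so there are unit vectors $g(\zeta)$ with
$$\langle g(\zeta),g(\zeta')\rangle=e^{-\varepsilon\phi^2\|\zeta-\zeta'\|^2/2}>0 .$$
The map $g$ is $\sqrt\varepsilon\phi$-Lipschitz. Choose vectors $p_a$ with Gram matrix $\Theta$, and a reference window $o$ for each tag. For a view $x=x_{ia}$ with $a\sim o$, define
$$y(x)=p_a\oplus\sum_{t=1}^Mv_{a,t}\,g(\xi^i_t),\qquad h(x)=\frac1\nu\Big(p_o\oplus\sum_{r=1}^wv_{o,o(r)}\,g(x_r)\Big),$$
where $\nu^2=\Theta_{oo}+\sum_rv_{o,o(r)}^2\in[s,1]$. Both vectors have norm at least $1$. By Cauchy–Schwarz, $h$ is $\sqrt\varepsilon\phi$-Lipschitz on views with a given tag.

Call $x$ *regular* if two conditions hold:

- $\sigma(x,x')\le s+\varepsilon$ for every other view $x'$;
- any two tiles of its image have kernel value at most $\varepsilon$.

By sparsity and Assumption 1, a fraction $1-o_P(1)$ of the views are regular. For regular $x$, both $y(x)$ and $h(x)$ have norm $1+O(\varepsilon)$. Let $z(x)$ be the normalization of $y(x)$ if $x$ is regular, and of $h(x)$ otherwise.

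**Constraints.** Only pairs with $\|x-x'\|<2/\phi$ matter, and these have the same tag. If neither view is regular, the constraint holds, because normalization is $1$-Lipschitz on vectors of norm at least $1$.

Suppose that $s<1$ and $x$ is regular. Corresponding tiles of $x$ and $x'$ have kernel value at least $1-2\varepsilon$, and all other kernel terms are nonnegative. By (1) and $\nu\le1$,
$$\langle y(x),y(x')\rangle\ge s-2\varepsilon,\qquad\langle y(x),h(x')\rangle\ge s-2\varepsilon .$$
Moreover, $\|h(x')\|\le\|h(x)\|+2\sqrt\varepsilon$. So, whether or not $x'$ is regular,
$$1-G(x,x')\le1-s+O(\sqrt\varepsilon)\le\big(1+O(\sqrt\varepsilon)\big)\big(1-\sigma(x,x')\big).$$

Now suppose that $s=1$. The vectors $(p_a,v_{a,a(1)},\dots,v_{a,a(w)})$ have norm at most $1$, so (1) forces them to be equal unit vectors within each tag. Hence $y=h$, and every constraint holds.

**Loss.** Two regular views of one image have $G=\Theta_{ab}+\langle v_a,v_b\rangle+O(\varepsilon)$. By Assumption 1, all but a vanishing fraction of the pairs in the category have $G=\Theta_{ab}+O(\varepsilon)$. Lemma 3 gives a feasible representation in $\mathbb R^d$, with a further error of $O(\sqrt\varepsilon)+o(1)$. Let $\varepsilon\to0$ slowly with $n$. ∎

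### A.4 Proof of Theorem 1

Let $A_k$ be the alignment loss of category $k$, and let $\operatorname{avg}_{kl}$ average over pairs from categories $k$ and $l$. With $J_k=A_k+\frac\beta2\operatorname{avg}_{kk}G^2$, we have
$$J=\operatorname{avg}_kJ_k+\frac\beta{2K}\sum_{k\ne l}\operatorname{avg}_{kl}G^2 .$$
Moving the categories to orthogonal subspaces removes the last term and preserves the constraints. By Lemma 3, this term therefore tends to zero for near-minimizers.

**(a)** Take $\Theta=0$, and let all $v_a$ equal one maximizer in Definition 1. This point lies in $\mathcal C_\kappa$ and has $\bar J=0$. Lemma 2 gives $\min J\to0$, which proves the claim.

**(b)** We first bound $J^*$. Let $(\Theta,v)\in\mathcal C_s$, and let $p_a$ have Gram matrix $\Theta$. Then $\bar A$ is the variance of the $m$ unit vectors $(p_a,v_a)$. So $\bar v=\operatorname{avg}_av_a$ satisfies $\|v_a-\bar v\|\le\sqrt{m\bar A}$. Since $\bar v\ge0$ and $\|\bar v\|\le1$, some $a\sim b$ has $\sum_r\bar v_{a(r)}\bar v_{b(r)}\le\kappa$. For this pair, (1) gives
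$$s-\kappa\le2\sqrt{m\bar A}+m\big(\operatorname{avg}\Theta^2\big)^{1/2},$$
where $\operatorname{avg}\Theta^2$ is the mean squared entry. By Cauchy–Schwarz,
$$J^*\ge\frac{(s-\kappa)^2}{4m+2m^2/\beta}.\tag{8}$$

Next, generate each image of category $k$ from $\mu_k^{\otimes M}$ with probability $c$, and from the remainder of $P_k$ otherwise. With probability tending to one, the training set contains the first $n'=\lfloor cn-n^{2/3}\rfloor$ images of the first kind, and these are i.i.d. All summands of $J_k$ are nonnegative, so $J_k$ is at least $(n'/n)^2$ times the same objective on this subsample. Jensen's inequality and Lemma 1 then give, uniformly over feasible $Z$,
$$J_k(Z)\ge c^2J^*-o_P(1).\tag{9}$$

Finally, fix $u\in(0,1)$. Replace $z$ by $\sqrt{1-u}\,z\oplus\sqrt u$ in category $k$, and by $z\oplus0$ elsewhere. The constraints still hold, and no inter-class term increases. Within the category, $G$ becomes $G+u(1-G)$. So $J_k$ changes by at most
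$$-uA_k+\beta u\big(\theta_k-\operatorname{avg}_{kk}G^2\big)+2\beta u^2\le u(\beta\theta_k-J_k)+2\beta u^2 .$$
By near-minimality and Lemma 3, the right side is at least $-o_P(1)$. Since $u$ is arbitrary, $\beta\theta_k\ge J_k-o_P(1)$. Combine this with (8) and (9). ∎

### A.5 Proof of Theorem 2

**The limit.** Use $\Theta$ and the squares $v_{a,t}^2$ as variables. The geometric mean is concave, so $\mathcal C_s$ is convex and $\bar J$ is convex. The term $\operatorname{avg}\Theta^2$ is strictly convex in $\Theta$, so $\Theta^*$ is unique.

Let $\hat\Theta^k_{ab}=\langle\bar z_a,\bar z_b\rangle$, computed in category $k$. It is the average of $G(x_{ia},x_{jb})$ over the images $i,j$ of that category. Let $\hat G$ equal $\hat\Theta^k_{ab}$ on these pairs, and $0$ across categories. Then
$$J(Z)=\operatorname{avg}_k\Big[A_k+\frac\beta2\operatorname{avg}(\hat\Theta^k)^2\Big]+\frac{\beta K}2\operatorname{avg}(G-\hat G)^2 .$$
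Lemma 1 gives points $(\Theta^k,v^k)\in\mathcal C_s$ such that $\Theta^k-\hat\Theta^k\to0$ and the $k$-th bracket is at least $\bar J(\Theta^k,v^k)-o_P(1)$. Lemma 2 gives $J(Z)\le J^*+o_P(1)$. Hence $\operatorname{avg}(G-\hat G)^2\to0$ and $\bar J(\Theta^k,v^k)\to J^*$. By compactness and uniqueness, $\Theta^k\to\Theta^*$, which proves the convergence.

Theorem 1 now shows that $\Theta^*=0$ exactly when $s\le\kappa$. Assume $s>\kappa$ from here on.

**(a)** For small $\varepsilon$, the point $\Theta=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\frac\varepsilon2I$, $v_{a,t}^2=\varepsilon/(2M)$ is strictly feasible. So the constraints (1) have Lagrange multipliers [17, Theorem 28.2]. The Lagrangian separates in $\Theta$ and $v$. Hence $\Theta^*$ minimizes
$$\frac\beta{2m^2}\|\Theta\|_F^2-\langle B,\Theta\rangle,\qquad B=\frac{\mathbf 1\mathbf 1^\top}{m^2}+Y-\Delta,$$
over positive semidefinite matrices. Here $Y$ is symmetric with nonnegative entries, and $\Delta$ is diagonal. It follows that $\Theta^*=(m^2/\beta)B_+$, where $B_+$ is the positive spectral part of $B$.

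Since $\Theta^*\ne0$, the top eigenvalue of $B$ is positive. All off-diagonal entries of $B$ are positive, so Perron–Frobenius gives a top eigenvector with positive entries. Therefore $\delta:=\min_a\Theta^*_{aa}>0$.

A view is classified correctly if its $Km$ similarities to the labelled views are all within $\delta/3$ of $G_{\Theta^*}$. By Markov's inequality, this fails for a random view and random labelled images with probability $O\big(\operatorname{avg}(G-G_{\Theta^*})^2\big)$, which tends to zero.

**(b)** Let $v$ be a maximizer in Definition 1. The point $\Theta=\theta_0\mathbf 1\mathbf 1^\top$, $v_a=\sqrt{1-\theta_0}\,v$ is feasible and has $\bar A=0$. So
$$J^*\le\beta\theta_0^2/2.\tag{10}$$
As $\beta\downarrow0$, any limit of minimizers therefore has $\bar A=0$ and $\operatorname{avg}\Theta^2\le\theta_0^2$. The first property means that all $(p_a,v_a)$ coincide, so $\Theta=\theta\mathbf 1\mathbf 1^\top$ with $\theta\le\theta_0$. Constraint (1) gives $s\le\theta+(1-\theta)\kappa$, that is, $\theta\ge\theta_0$.

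**(c)** Proposition 1 gives $\kappa=1/m$. Take a minimizer and put $\theta=\operatorname{avg}_{a,b}\Theta_{ab}\ge0$. Then $\operatorname{avg}\Theta^2\ge\theta^2$, so $\theta\le\theta_0$ by (10). Also $\operatorname{avg}_a\|v_a\|^2\le1-\theta$.

Let $e$ be the average squared mass of $v_a$ outside window $a$. Constraint (1) with $a=b$ gives $e\le1-s$. Each tile lies inside one window and outside $m-1$ windows. The triangle and Cauchy–Schwarz inequalities therefore give
$$\|\bar v\|\le\sqrt{\kappa(1-\theta-e)}+\sqrt{(1-\kappa)e}.$$
Consequently,
$$\bar A=1-\theta-\|\bar v\|^2\ge\Big(\sqrt{(1-\kappa)(1-\theta-e)}-\sqrt{\kappa e}\Big)^2 .$$
The expression in parentheses decreases in $e$. It is nonnegative at $e=1-s$, because $\theta\le\theta_0$. Thus
$$\bar J\ge\Big(\sqrt{(1-\kappa)(s-\theta)}-\sqrt{\kappa(1-s)}\Big)^2+\frac\beta2\theta^2.\tag{11}$$

For every $\theta\in[0,\theta_0]$, equality holds at the following feasible point. Take $\Theta=\theta\mathbf 1\mathbf 1^\top$, $v_{a,a(1)}=\sqrt{s-\theta}$, and $v_{a,b(1)}=\sqrt{(1-s)/(m-1)}$ for $b\ne a$, with all other entries zero.

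The derivative of the right side of (11) is the left side of (2) minus its right side. It is strictly increasing, negative at $0$ because $s>\kappa$, and equal to $\beta\theta_0>0$ at $\theta_0$. Its unique zero therefore gives a minimizer, and uniqueness of $\Theta^*$ completes the proof. ∎

### A.6 Proof of Corollary 1

Let $X$ take values in $[-1,1]$. For $0\le t\le1/\tau$, the second derivative of $\log\mathbb Ee^{tX}$ is a tilted variance, which is at least $e^{-2/\tau}\operatorname{Var}X$. So there are $c_\tau,C_\tau>0$ with
$$\mathbb EX/\tau+c_\tau\operatorname{Var}X\le\log\mathbb Ee^{X/\tau}\le C_\tau\mathbb E|X| .$$
Apply this to each row of $G$. If $\bar z$ is the overall mean, the row means are $\langle z(x),\bar z\rangle$. Their average $\|\bar z\|^2$ is at least the average of their squares. Hence, for some $c'_\tau>0$,
$$c'_\tau\operatorname{avg}G^2\le U\le C_\tau\operatorname{avg}|G|.\tag{12}$$

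Write $L=A+\beta U$. In the sparse case, $\min J\to0$, so (12) gives $\min L\to0$. Near-minimizers of $L$ then have $\operatorname{avg}G^2\to0$, which implies $\mathrm{Acc}\to1/K$.

In the rich case, (8), (9) and (12) give $L\ge\delta'-o_P(1)$ for a constant $\delta'>0$. Let $W$ be the simplex Gram matrix, equal to $1$ within categories and $-1/(K-1)$ across them. The Gram matrix $G_u=(1-u)G+uW$ satisfies the constraints. Since $U$ is convex in $G$ and $U(0)=0$, we have $\langle\nabla U(G),G\rangle\ge U(G)$. Also
$$\langle\nabla U(G),W\rangle=\frac{K\,\mathrm{Acc}-1}{\tau(K-1)} .$$
The second derivative of $U(G_u)$ is at most $4/\tau^2$, so
$$L(G_u)-L(G)\le u\left[\frac{\beta(K\,\mathrm{Acc}-1)}{\tau(K-1)}-L(G)\right]+\frac{2\beta u^2}{\tau^2}.$$
The loss $L$ is Lipschitz in $G$ for the entrywise maximum norm. By Lemma 3 and near-minimality, the left side is therefore at least $-o_P(1)$. Since $u$ is arbitrary, the claim follows. ∎

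### A.7 Proof of Proposition 1

1. If $\kappa=1$, equality in Cauchy–Schwarz shows that a maximizer $v$ is supported inside every window, with $v_{a(r)}=v_{b(r)}$ whenever $a\sim b$. The first tile of its support has the stated property. Conversely, the indicator of such a tile attains $1$.
2. The uniform vector attains $w/M$. For any unit $v$, the average of $\sum_rv_{a(r)}^2$ over the subfamily equals $w/M$.
3. Only pairs $a=b$ occur. So $\kappa$ is the maximum, over probability vectors $(v_t^2)$, of the least window weight. Rescaling gives the claim.
4. The maximum of $\sum_tv_tv_{t+1}$ over unit vectors is $\gamma=\cos\frac\pi{M+1}$, attained at $v_t=\sqrt{2/(M+1)}\,\sin\frac{\pi t}{M+1}$. For this vector, both terms with $a=b$ equal $1-2(1-\gamma^2)/(M+1)$. This is at least $\gamma$, because $2(1+\gamma)\le M+1$ for $M\ge2$. ∎

### A.8 Proof of Proposition 2

Separation is immediate for large $n$. Under the product law, two different tiles have different prototypes with probability $1-1/Q$ in (a), and their distance tends to $\sqrt2$ in (b). The density bound then gives item 3 of Assumption 1.

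It follows that, with probability tending to one, different views of a given image have $\sigma\le-1$. For sparsity, it therefore suffices to consider different images of one category. The probabilities involved exceed those under the product law by at most a constant factor.

**(a)** Take $\omega=Q\cdot\mathbb 1[\text{same prototype}]$, so that $\|\omega\|^{2w}=Q^w=o(n)$. Under this coupling, $\|\zeta-\zeta'\|^2=2\varrho^2(1+o_P(1))$, which gives richness at level $s$.

Since $\log n=o(D)$, concentration on the sphere and a union bound show that all pairs of noise directions have inner product $o_P(1)$ simultaneously. So all views from different images have squared distance at least $2w\varrho^2(1-o_P(1))$. This gives sparsity at level $s$.

**(b)** Put $q=D-1$, and let $V(\rho)$ be the normalized measure of a cap of chordal radius $\rho\le1$. Its angle $\vartheta$ satisfies $\sin\vartheta=\rho\sqrt{1-\rho^2/4}$ and $\cos\vartheta\ge1/2$. The integral $\int_0^\vartheta\sin^{q-1}$ lies between $\sin^q\vartheta/q$ and $2\sin^q\vartheta/q$. The integral $\int_0^\pi\sin^{q-1}$ lies between $2/q$ and $\pi$. Hence
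$$\frac{\big(\rho\sqrt{1-\rho^2/4}\big)^q}{\pi q}\le V(\rho)\le\rho^q .$$

For richness, take $\omega=\mathbb 1[\|\zeta-\zeta'\|\le\rho]/V(\rho)$ with $\rho=(1+q^{-1/2}+\phi^{-1})/(\lambda\phi)$. The lower bound gives $\|\omega\|^{2w}=V(\rho)^{-w}=o(n)$, and $1-w\phi^2\rho^2/2\to s$.

For sparsity, let $0<\varepsilon<1-s$. If $\sigma(x,x')>s+\varepsilon$, then $\|x-x'\|^2<(1-2\delta)w/(\lambda\phi)^2$, where $\delta=\varepsilon/(2(1-s))$. Round each of the $w$ squared tile distances up to a multiple of $\delta/(\lambda\phi)^2$. This covers the event by a bounded number of products of caps, whose squared radii sum to at most $(1-\delta)w/(\lambda\phi)^2$. By the AM–GM inequality, each product has measure at most
$$(1-\delta)^{wq/2}(\lambda\phi)^{-wq}=o(1/n).$$
A union bound over the other views of the category shows that a given view has such a neighbour with probability $o(1)$. ∎
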